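# LEARNING FROM ONE SUCCESS: AN EXPONENTIAL SEPARATION BETWEEN IMPLICIT VALUES AND GAE IN TABULAR ACTOR–CRITIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An on-policy agent sees a successful episode once, takes one small gradient step, and discards the episode. Can it still learn the task? For tabular softmax actor–critic with constant step sizes and a binary terminal reward, we show that the advantage estimator decides the answer. Consider the multi-step implicit value estimator IV(τ, λ) with any fixed expectile τ ∈ (1/2, 1), a trace that spans the horizon $H$, and suitably small steps. With high probability, **one success is followed by only $\widetilde O(H)$ failures** on combination locks. This includes stochastic locks of bounded width with well-mixed transitions, regardless of how many states lie outside the lock. The agent uses no replay, resets or exploration bonuses, and the dependence on $H$ is optimal up to logarithmic factors. In every deterministic binary tree, the same bound holds per solution found. With generalized advantage estimation (GAE), for every λ and all step sizes at most one, the second success on a lock can take $e^{\Omega(H)}$ episodes. The cause is a conservation law: a tabular critic with linear targets can delay the credit for a success but cannot increase it. Asymmetric targets multiply that credit as it travels backward.

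## 1 INTRODUCTION

A rare success is expensive to obtain, and an on-policy learner uses it only once. The resulting gradient step raises the probability of each correct action slightly. Over a long horizon, the chance of repeating the success remains exponentially small. Any further benefit has to come through the critic.

Anonymous (2026) propose changing the critic for this reason. Their estimator IV(τ, λ) inserts the asymmetric weighting of implicit Q-learning (Kostrikov et al., 2022) into the backward recursion of GAE (Schulman et al., 2016). They report gains on sparse-reward tasks and find that multi-step propagation is needed on DeepSea. Their theorems concern population operators for a fixed policy, and they leave the sampled recursion open. The claim that motivates the method therefore remains unproved: *does the asymmetric recursion let an agent learn from a success that GAE would waste?*

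Fixed points cannot settle this question. Just after the first success on a long lock, the behavior value and the implicit value of the initial state are both exponentially small. What matters is the transient. The success leaves small positive values along its path, later failures erase them, and the actor must learn before they are gone. We analyze this process directly, with sampled episodes and with actor and critic changing together.

All our results concern tabular softmax actor–critic with zero initialization, constant step sizes, unnormalized advantages and a binary terminal reward. **First**, we prove that one success suffices for IV(τ, λ) on locks, which are tasks where mistakes are irreversible and safe transitions are well mixed (Theorem 3). Any fixed τ ∈ (1/2, 1) works, provided that the trace is long, the steps are small, and the actor's step is at most the critic's. A companion theorem covers deterministic binary trees with arbitrary sets of solutions (Theorem 4). **Second**, we prove that linear estimators conserve credit in every such episodic MDP. This gives exponential lower bounds for GAE, $n$-step returns and Monte Carlo returns when the step sizes are at most one (Theorem 6). Perfect imitation of the success also fails on a stochastic lock. **Third**, for two standard locks, we determine exactly which estimator parameters permit learning from one success in polynomial time: τ > 1/2 and $1-\gamma\lambda\tau=O(\log H/H)$ (Corollary 8).

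## 2 Preliminaries

We consider episodic MDPs with $A\ge2$ actions whose states are partitioned into layers $1,\dots,H+1$. An episode $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ visits one state in each layer. Its last state carries a reward $R\in\{0,1\}$, and the episode is a *success* if $R=1$. We write $J(\pi)$ for the success probability of a policy π.

**The estimator.** Let $1/2\le\tau<1$, $0<\lambda\le1/\tau$ and $0<\gamma\le1$, and put $\Delta_\tau(u)=\tau u_+-(1-\tau)(-u)_+$. Given a critic $V$, the estimator IV(τ, λ) starts from $Y_{H+1}=R$ and computes, for $h=H,\dots,1$,

$$X_h=\gamma Y_{h+1},\qquad \delta_h=X_h-V(s_h),\qquad Y_h=V(s_h)+\lambda\Delta_\tau(\delta_h).\tag{1}$$

This is recursion (15) of Anonymous (2026), with the reward attached to the terminal state. We call $X_h$ the *input* and $Y_h$ the *output* of $s_h$. At τ = 1/2, $\delta_h$ is the GAE advantage with parameter λ/2. We abbreviate

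$$\ell=\lambda\tau,\qquad c=\frac{2\tau-1}{\tau},\qquad w_h=(\gamma\ell)^{H+1-h},\qquad \omega=w_1 .$$

Thus ω is the fraction of a first success that the recursion carries back to the first layer.

**The actor–critic.** The policy is $\pi(a\mid s)\propto e^{\theta(s,a)}$, and the tables $V$ and θ start at zero. After each episode, for every $h\le H$,

$$V(s_h)\leftarrow V(s_h)+\alpha\,(Y_h-V(s_h)),\qquad \theta(s_h,\cdot)\leftarrow\theta(s_h,\cdot)+\beta\,\delta_h\,\big(e_{a_h}-\pi(\cdot\mid s_h)\big),\tag{2}$$

where $0<\alpha\le1$, $\beta>0$, and $e_a$ is a standard basis vector.

**Learning from one success.** Episode 0 is an arbitrary feasible success, processed once by (2). Episodes $1,\dots,T$ are sampled from the current policy, and $\pi_{T+1}$ is the final policy. Episode 0 may come from a demonstration or from search. It may also be the agent's own first success, since earlier failures leave both tables at zero.

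**Definition 1 (Lock).** *For $W,K\ge1$, a $(W,K)$-lock has a nonempty set of* live *states in each layer. The only live state of layer $H+1$ is the goal, which is the only rewarded state. Moreover:*

1. *At each live state of layers $1,\dots,H$, either exactly one action is* safe *or all actions are. States of the first kind are* decision states.
2. *After an unsafe action, called a* mistake, *the episode never visits a live state again.*
3. *The initial state is live, and so is the successor under every safe action. In layers $1,\dots,H$, each of these distributions gives every live state of its layer a probability in $[1/(KW),\,K/W]$.*

The other states may be arbitrarily numerous, and the learner is not told which states are live. We use two examples, both with $A=2$ and one safe action at each live state. The *deterministic lock* has $W=K=1$. It includes DeepSea without movement costs (Osband et al., 2019) and a binary tree with one rewarded leaf. The *two-lane lock* has $W=2$ and $K=1$, so a fair coin selects the next live state, as in Misra et al. (2020).

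## 3 From One Success to a Successful Policy

We first identify the source of the additional learning signal. We then bound the number of failures in locks and in trees.

### 3.1 Shortfalls Amplify the Signal

Use superscripts for episodes. Define the *signal* of layer $h$ and the *shortfall* of a state $s$ in that layer by

$$F_h(t)=\frac1{w_h}\sum_{u=0}^tY_h^u,\qquad B_s(t)=\sum_{u=1}^t\mathbb 1\{s_h^u=s\}\,(-\delta_h^u)_+ .$$

Both are nondecreasing in $t$. Episode 0 gives $F_h(0)=1$, and $F_{H+1}(t)$ counts successes.

**Lemma 2 (Signal growth).** *For all $h\le H$ and $t\ge0$,*

$$F_h(t)\ \ge\ F_{h+1}(t)+\frac{\ell c}{w_h}\sum_{s\text{ in layer }h}B_s(t).\tag{3}$$

*Proof.* Considering the two signs of $\delta_h$ in (1) gives

$$Y_h=(1-\ell)V(s_h)+\ell X_h+\ell c\,\big(V(s_h)-X_h\big)_+ .\tag{4}$$

Drop the first term, which is nonnegative, sum over episodes, and use $w_h=\gamma\ell w_{h+1}$. □

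**Remark 1 (Failures carry information).** When an episode fails at a state of positive value, the last term of (4) rewards the earlier actions that reached that state. This raises earlier values, and failures at those earlier states then do the same. The term vanishes at τ = 1/2.

### 3.2 One Success Suffices in Every Lock

For a confidence level $\zeta\in(0,1)$, put $L=\log(13K^2W^2HT^2/\zeta)$.

**Theorem 3 (Learning from one success).** *Fix $\tau\in(1/2,1)$, $A$ and $K$. There is a constant $C_*=C_*(\tau,A,K)$ with the following property. Run (1)–(2) from one success on any $(W,K)$-lock, with*

$$\tfrac12\le\lambda\tau\le1,\qquad 0<\beta\le\alpha\le\frac1{C_*WL}.\tag{5}$$

*Then, with probability at least $1-\zeta$,*

$$\#\{\text{failures in episodes }1,\dots,T\}\le H(\beta\omega)^{-C_*}\qquad\text{and}\qquad J(\pi_{T+1})\ge1-\frac{H(\beta\omega)^{-C_*}}{T}.$$

*In particular, let $W=O(1)$ and $\gamma\lambda\tau\ge1-O(1/H)$, and take the largest steps allowed by (5). Then the number of failures is at most $H\cdot\mathrm{polylog}(HT/\zeta)$.*

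*Proof sketch.* Take $W=\omega=1$ and let $G(x)=\beta^{-1}\log(1+\beta x)$. A state that has received signal $F$ errs with probability $O(G'(F))$. After a short delay, it has also accumulated shortfall $\Omega(G(F))$.

Let $n_h$ count the episodes that are live in layer $h$. We prove by backward induction that $n_h\le N(F_h)$ at all times, where $N'$ is proportional to $G^k$. If this holds in layer $h+1$, then the number of mistakes in layer $h$ is at most a constant times

$$\int_0^{F_{h+1}}G'N'=\frac{N'(F_{h+1})\,G(F_{h+1})}{k+1}.$$

For a large constant $k$, Lemma 2 bounds this by $N'(F_{h+1})(F_h-F_{h+1})\le N(F_h)-N(F_{h+1})$. So the same function $N$ serves every layer, and nothing compounds over the horizon. The displayed quantity is polylogarithmic in $T$. Appendices A.1–A.4 contain the full proof. □

**Remark 2 (The first update can be tiny).** The bound remains polynomial for α = β = $H^{-10}$. The success then changes each parameter by at most $H^{-10}$, and the agent still masters the task after polynomially many episodes.

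### 3.3 Trees with Many Solutions

In sequence generation, the state is the list of past actions and many sequences may be correct. Such tasks need not satisfy Definition 1.

**Theorem 4 (Arbitrary solution sets).** *Fix $\tau\in(1/2,1)$. Let $A=2$, let the state be the sequence of past actions, and let any nonempty set of length-$H$ sequences be rewarded. Run (1)–(2) from one success under (5), with $W=K=1$ and a suitable $C_*(\tau)$. With probability at least $1-\zeta$, the number of failures in episodes $1,\dots,T$ is at most $(\beta\omega)^{-C_*}$ times the number of distinct nonterminal states on successful episodes among $0,\dots,T$. Hence there are at most $H(\beta\omega)^{-C_*}$ failures per distinct solution found.*

*Proof sketch.* A node behaves as a decision state while only one of its children has led to a success. Afterward, superadditivity of $N$ preserves the induction however the actor divides its visits. See Appendix A.5. □

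## 4 Asymmetry and Multi-Step Propagation Are Both Necessary

### 4.1 Linear Estimators Conserve Credit

**Definition 5 (Linear estimator).** *Write $V(s_{H+1})=R$. A linear estimator replaces (1) by*

$$X_h=\sum_{j>h}x_{hj}V(s_j),\qquad \delta_h=X_h-V(s_h),\qquad Y_h=\sum_{j\ge h}y_{hj}V(s_j),$$

*where the weights are fixed and nonnegative, and each row sums to at most one.*

This class contains $n$-step returns, Monte Carlo returns with a value baseline, and GAE with any parameter in $[0,1]$. It allows both the usual λ-return critic target and the target (1) at τ = 1/2.

**Theorem 6 (Conservation of credit).** *In any MDP of Section 2, run (2) with a linear estimator on any finite sequence of episodes containing ν successes. Then every layer $h$ satisfies*

$$\sum_t|\delta_h^t|\le2\nu .$$

*Consequently, after ν supplied successes on the deterministic or two-lane lock, the probability of any success in the next $T$ episodes is at most $T\exp(-\tfrac12He^{-4\beta\nu})$. If $\beta\nu\le1$, this is at most $Te^{-H/110}$.*

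*Proof.* Let $P_h$ be the sum over episodes of $V(s_h)$, evaluated before each update. Then $P_{H+1}=\nu$. The sum of all critic entries in layer $h$ starts at zero, stays nonnegative, and changes by $\alpha(Y_h-V(s_h))$ in each episode. Therefore

$$P_h\le\sum_tY_h^t=y_{hh}P_h+\sum_{j>h}y_{hj}P_j .$$

If $y_{hh}=1$, the entries stay zero. Otherwise $P_h\le\max_{j>h}P_j$. Backward induction gives $P_h\le\nu$. Hence $\sum_tX_h^t\le\nu$ and $\sum_t|\delta_h^t|\le2\nu$.

An update changes the difference of two logits by at most $2\beta|\delta_h|$. Until another success occurs, each safe action therefore has probability at most $(1+e^{-4\beta\nu})^{-1}\le\exp(-\frac12e^{-4\beta\nu})$. A success needs $H$ safe actions, and a union bound finishes the proof. □

**Remark 3 (Without a supplied success).** Take the deterministic lock with α = β = $1/H$ and a sufficiently large polynomial budget $T$. IV with τ > 1/2 and ω = 1 only needs one success in the first half of its budget. By Theorem 3, it ends with $J\ge1/2$ with probability $\Omega(T2^{-H})$. A linear estimator with the same steps has $J\le2^{-H/2}$ until it has seen more than $H/8$ successes. It therefore ends with $J\ge1/2$ with probability at most $(T2^{-H/2})^{H/8}=2^{-\Omega(H^2)}$.

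### 4.2 Short Traces, Imitation and the Exact Parameter Range

**Proposition 7 (Further lower bounds).** *Suppose that one success is supplied.*

*(a) On the deterministic or two-lane lock, let IV(τ, λ) use $\beta\le1$ and $T\le\omega^{-1/2}$. It succeeds in episodes $1,\dots,T$ with probability at most $Te^{-\lfloor H/2\rfloor/110}$.*

*(b) On the two-lane lock, consider any learner that acts uniformly at states that have not appeared in a success. It succeeds in episodes $1,\dots,T$ with probability at most $T(3/4)^H$.*

*(c) Every algorithm has $\Omega(H)$ expected failures in episodes $1,\dots,H$ on some two-lane lock.*

**Corollary 8 (When one success is enough).** *Fix $\tau\in[1/2,1)$, and let γ and $\lambda\le1/\tau$ depend on $H$. For IV(τ, λ) on the deterministic or two-lane lock, the following are equivalent.*

1. *There are step sizes $\alpha,\beta\in(0,1]$ and a polynomially bounded $T$, all depending on $H$, with this property for all large $H$: after one success, at least half of episodes $1,\dots,T$ succeed with probability at least $1/2$.*
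2. *$\tau>1/2$ and $1-\gamma\lambda\tau=O(\log H/H)$.*

Both results are proved in Appendix A.6.

**Remark 4 (More than remembering the episode).** Part (b) covers tabular behavior cloning, unlimited replay of successful episodes, and REINFORCE with a Monte Carlo baseline at any step size. IV escapes this bound because it learns the safe action at undemonstrated states. It does so from failed episodes that return to the demonstrated path before failing.

## 5 Related Work

**Implicit values and asymmetric errors.** Mihatsch & Neuneier (2002) weighted positive and negative temporal-difference errors differently. Cazé & van der Meer (2013) observed that such weighting helps in bandits with rare rewards. Ma et al. (2022) combine expectile value learning with a backward maximum along stored trajectories. Ghanem & Ghogho (2026) prove contraction and bias bounds for an exact $n$-step expectile operator. The estimator (1), and the suggestion that it improves learning from rare successes, are due to Anonymous (2026). To our knowledge, Theorems 3 and 6 give the first exponential separation between such an estimator and GAE within the same sampled actor–critic.

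**Softmax policy gradient.** Standard rates depend on a distribution mismatch coefficient (Mei et al., 2020; Agarwal et al., 2021), as does the recent actor–critic analysis of Kumar et al. (2026). For a nearly uniform policy on our example locks, that coefficient is exponential in $H$. Li et al. (2023) show that exact softmax policy gradient can take exponential time even with exploratory starts. Our bound involves neither a mismatch coefficient nor the total number of states. Lemma 10 resembles bandit analyses such as that of Lattimore (2026), but its payoffs come from other learning states and are not stationary.

**Learning from demonstrations.** Existing methods restart from demonstrated states (Salimans & Chen, 2018), roll in with a guide policy (Uchendu et al., 2023), or train repeatedly on stored data (Oh et al., 2018; Song et al., 2023). Episodic control retains the best return seen (Blundell et al., 2016). An algorithm designed for locks could also solve them from one success, by treating the stored states as subgoals. Our result is that the unmodified updates (2) suffice once the estimator is asymmetric and its trace is long.

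## 6 Conclusion and Limitations

With a linear estimator, one success supplies a bounded amount of credit, however long training continues. With multi-step implicit values, later failures amplify that credit until the lock is learned. For small steps, this is the difference between exponentially many failures and nearly linearly many.

The results have several limits.

- They are tabular. The positive results cover only locks and binary trees, and they do not speed up discovery of the first success.
- The exponent $C_*$ is large and has not been optimized. Our bound on it diverges as τ approaches 1/2 or 1.
- The lower bound for GAE does not cover advantage normalization, and it becomes vacuous once $\beta\nu$ reaches about $\frac14\log H$. It is therefore not a lower bound for every implementation of PPO.
- The default λτ = 0.95 of Anonymous (2026) lies on the exponential side as $H\to\infty$, by Proposition 7(a). The theory recommends moving γλτ toward one as the horizon grows.

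## REFERENCES

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Anonymous. Learning from successes with multi-step implicit values. Submission to ICLR 2027, 2026.

C. Blundell et al. Model-free episodic control. arXiv:1606.04460, 2016.

R. Cazé and M. van der Meer. Adaptive properties of differential learning rates for positive and negative outcomes. *Biological Cybernetics*, 2013.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

A. Ghanem and M. Ghogho. Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034, 2026.

I. Kostrikov, A. Nair, and S. Levine. Offline reinforcement learning with implicit Q-learning. *ICLR*, 2022.

N. Kumar et al. Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505, 2026.

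T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

X. Ma et al. Offline reinforcement learning with value-based episodic memory. *ICLR*, 2022.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

O. Mihatsch and R. Neuneier. Risk-sensitive reinforcement learning. *Machine Learning*, 2002.

D. Misra, M. Henaff, A. Krishnamurthy, and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

J. Oh, Y. Guo, S. Singh, and H. Lee. Self-imitation learning. *ICML*, 2018.

I. Osband et al. Behaviour suite for reinforcement learning. arXiv:1908.03568, 2019.

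T. Salimans and R. Chen. Learning Montezuma's Revenge from a single demonstration. arXiv:1812.03381, 2018.

J. Schulman, P. Moritz, S. Levine, M. Jordan, and P. Abbeel. High-dimensional continuous control using generalized advantage estimation. *ICLR*, 2016.

Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, and W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*, 2023.

I. Uchendu et al. Jump-start reinforcement learning. *ICML*, 2023.

## A Proofs

In A.1–A.5 we assume (5). The letter $C\ge1$ denotes a constant that depends only on τ, $A$ and $K$, and may change between occurrences. It never depends on the exponent $k$ introduced in A.3, or on $C_*$. We choose $C_*$ last and take it as large as needed. Put

$$m=\lceil1/\alpha\rceil,\qquad G_b(x)=\frac{\log(1+bx)}b\quad(b>0).$$

Then $C_*WL\le m\le2/\alpha$ and $(1-\alpha)^{m-1}\ge1/4$.

### A.1 Elementary Properties and Concentration

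Each output is a convex combination of the value and the input, so all three stay in $[0,1]$. A visited state that is not live is followed only by such states. Its value and output therefore remain zero. In particular, the input is zero whenever a mistake is made.

Fix a live state and number its visits in episodes $1,\dots,T$ by $i=1,2,\dots$. Let $V_i$ be its value before visit $i$. Equation (4) and $\ell\ge1/2$ give

$$Y_i\ge cV_i,\qquad Y_i\ge X_i/2,\qquad V_{i+1}-V_i\le\alpha\ell\,\big(X_i-(1-c)V_i\big).\tag{6}$$

For nonincreasing weights $\mu_i\in[0,1]$, summation by parts gives $\sum\mu_i(V_i-V_{i+1})\le1$ over any interval of visits. Hence

$$(1-c)\sum\mu_iV_i\le\sum\mu_iX_i+2/\alpha.\tag{7}$$

Unrolling $V_{i+1}=(1-\alpha)V_i+\alpha Y_i$, and counting a visit in episode 0 if there was one, gives

$$V_i\ge\frac\alpha4\times(\text{sum of the outputs at the up to }m\text{ preceding visits}).\tag{8}$$

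The next lemma is standard (cf. Freedman, 1975).

**Lemma 9 (Concentration on windows).** *Let $U_t\in[0,1]$ be adapted, with conditional means $\bar U_t$. Let $\xi_t$ be martingale differences with $|\xi_t|\le1/L$. For a fixed starting index, each of the following holds for all ending indices with probability at least $1-e^{-L}$:*

$$\sum U_t\le2\sum\bar U_t+L,\qquad \sum U_t\ge\tfrac12\sum\bar U_t-L,\qquad \sum\xi_t\le L\sum\mathbb E[\xi_t^2\mid\text{past}]+1 .$$

*Proof.* We have $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, and $e^x\le1+x+x^2$ on $[-1,1]$. So the exponentials of $\sum(U_t-2\bar U_t)$, of $\sum(\bar U_t/2-U_t)$ and of $\sum(L\xi_t-L^2\mathbb E[\xi_t^2\mid\text{past}])$ are supermartingales. Apply Ville's maximal inequality. □

Let $q^t(s)$ be the probability of choosing an unsafe action at a decision state $s$ under the policy of episode $t$. Conditioning on earlier episodes, apply the first two bounds to the following sequences:

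- the indicator of being live in a given layer;
- the indicator of visiting a given live state;
- the indicator of a transition between two given live states;
- the indicator of a mistake at a given decision state;
- the product $q^t(s)\,\mathbb 1\{s_{h+1}^t\text{ is live}\}$, for a given decision state $s$ in layer $h$.

Apply the third bound to one sequence ξ per decision state, defined in Lemma 10. Each layer has at most $KW$ live states. Counting starting indices, there are at most $13K^2W^2HT$ inequalities, so all of them hold with probability at least $1-\zeta$.

**We work on this event through A.4.** If two of the listed sequences satisfy $\bar U'_t\le\kappa\bar U_t$ throughout a window of episodes, then on that window

$$\sum U'_t\le4\kappa\sum U_t+(4\kappa+1)L.\tag{9}$$

### A.2 One Decision State

Fix a decision state with safe action $*$. Before visit $i$, let $q_i$ be its mistake probability and put $z_i=\log((1-q_i)/q_i)$. The index following the last visit refers to the final parameters. Write

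$$I_i=\sum_{r=1}^iX_r,\qquad B_i=\sum_{r=1}^i(V_r-X_r)_+$$

for the cumulative input and the shortfall. Each update changes $z$ by at most $2\beta|\delta|$. Episode 0 cannot decrease $z$, so $-\log(A-1)\le z_1\le1$.

**Lemma 10 (Input suppresses mistakes).** *For every $i$,*

$$\frac{q_i}{1-q_i}\le\frac{C}{1+\beta I_{i-1}}.$$

*In particular, $1-q_i\ge1/C$.*

*Proof.* Consider a visit with action $a$. Put $d=e_a-\pi$, let $\tilde\pi$ be π conditioned on the unsafe actions, and define $g(a)=d_*-\mathbb E_{a'\sim\tilde\pi}d_{a'}$. Then

$$\mathbb E_{a\sim\pi}\,g(a)=0,\qquad q\le g(*)\le2q,\qquad|g|\le2,\qquad \mathbb E_{a\sim\pi}\,g(a)^2\le8q .$$

We have $z=\theta_*-\log\sum_{a'\ne*}e^{\theta_{a'}}$, and $\log\mathbb Ee^x\le\mathbb Ex+\mathbb Ex^2$ whenever $|x|\le1$. So the change in $z$ is at least

$$\beta\delta g(a)-\beta^2\delta^2\,\mathbb E_{\tilde\pi}d_{a'}^2 .$$

Now $\delta^2\le X+V$ and $\mathbb E_{\tilde\pi}d_{a'}^2\le q+\mathbb 1\{a\ne*\}$, while $X=0$ if $a\neq *$. Therefore

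$$z_{i+1}-z_i\ge\tfrac\beta2q_iX_i-2\beta^2q_iV_i-\xi_i,\qquad \xi_i=\beta V_i\Big(g(a_i)+\beta\big(\mathbb 1\{a_i\ne*\}-q_i\big)\Big).$$

Given the history just before the action, $\xi_i$ has mean zero and second moment at most $18\beta^2q_iV_i$. Also $|\xi_i|\le3\beta\le1/L$. Set ξ to zero in episodes that miss the state. Lemma 9 then gives, for $j<v$,

$$z_{v+1}-z_{j+1}\ge\frac\beta2\sum_{i=j+1}^vq_iX_i-20L\beta^2\sum_{i=j+1}^vq_iV_i-1.\tag{10}$$

Let $\Lambda_i=1+\beta I_{i-1}/8$ and $\psi_i=\log\Lambda_i-z_i-\log A$. It suffices to show that $\psi_i\le3$ for all $i$. We have $\psi_1\le0$ and $\psi_{i+1}-\psi_i\le3\beta\le1$.

Suppose that $v$ is the first index with $\psi_{v+1}>3$, and let $j\le v$ be the last index with $\psi_j\le0$. Then $\psi_{j+1}\le1$, so $j<v$. For $j<i\le v$ we have $0<\psi_i\le3$, and hence

$$\frac1{2\Lambda_i}\le q_i\le\frac{Ae^3}{\Lambda_i}.$$

Also $\log\Lambda_{i+1}-\log\Lambda_i\le\beta X_i/(8\Lambda_i)$. Combining (10) with (7) for $\mu_i=1/\Lambda_i$ yields

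$$\psi_{v+1}\le2-\Big(\frac\beta8-CL\beta^2\Big)\sum_{i=j+1}^v\frac{X_i}{\Lambda_i}+\frac{CL\beta^2}\alpha .$$

By (5), $CL\beta\le1/8$ and $\beta\le\alpha$. The right side is then less than 3, a contradiction. □

**Lemma 11 (Input forces shortfall).** *For $i\ge m$, we have $B_i\ge G_\beta(I_{i-m})/C$.*

*Proof.* The critic update gives

$$1\ge V_{i+1}-V_1=\alpha\ell\Big(\sum_{r\le i}(\delta_r)_+-(1-c)B_i\Big).$$

Thus $\sum_{r\le i}|\delta_r|\le2B_i+2/\alpha$. Since $\beta\le\alpha$, every $i$ satisfies

$$z_{i+1}\le5+4\beta B_i.\tag{11}$$

Suppose first that $\beta B_i\ge1$. Lemma 10 and (11) give $\log(1+\beta I_i)\le z_{i+1}+C\le C\beta B_i$, which proves the claim.

Suppose instead that $\beta B_i<1$. Then (11) gives $q_r\ge1/(1+e^9)$ for all $r\le i$. By (9) and $m\ge C_*L$, any $m$ consecutive visits among the first $i$ contain at least $m/C$ mistakes. A mistake at visit $r$ adds $V_r$ to the shortfall. Apply (8) at each mistake and exchange the order of summation. With (6), this gives

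$$B_i\ge\frac\alpha4\cdot\frac mC\sum_{r=1}^{i-m}Y_r\ge\frac{I_{i-m}}C\ge\frac{G_\beta(I_{i-m})}C .\qquad\square$$

### A.3 One Layer

Let $n_h(t)$ count the episodes among $1,\dots,t$ that are live in layer $h$. Over the same episodes, let $E_s(t)$ count the mistakes at $s$, and let $I_s(t)$ be the cumulative input of $s$. Summing over the decision states of layer $h$,

$$n_h(t)=n_{h+1}(t)+\sum_sE_s(t).\tag{12}$$

Fix $h\le H$. Call an on-policy episode a *passage* if it is live in layer $h+1$. Let $t_j$ be the episode of the $j$th passage, with $t_0=0$, and put $\phi_j=F_{h+1}(t_j)\ge1$.

Given the earlier episodes, let $r_h$ be the probability that the next episode is live in layer $h$. Lemma 10 gives $r_h/C\le r_{h+1}\le r_h$. By Definition 1, each live state $s$ of layer $h$ is visited with probability in $[r_h/(KW),\,Kr_h/W]$. Each live state $s'$ of layer $h+1$ is visited with probability at least $r_{h+1}/(KW)$. Moreover,

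$$\Pr(s_h=s,\ s_{h+1}=s')\ge\frac{\Pr(s_{h+1}=s')}{CW}.$$

For $h<H$, this holds because the left side is at least $r_h/(CW^2)$ and $\Pr(s_{h+1}=s')\le Kr_h/W$. For $h=H$, the left side is at least $r_H/(CW)$.

By (9), there is a constant $C_1$ such that, on every window of episodes,

$$\begin{aligned}\#\{\text{passages}\}&\le C_1W\big(\#\{\text{visits to }x\}+L\big)\quad\text{for }x\in\{s,s'\},\\ \#\{\text{visits to }s'\}&\le C_1W\big(\#\{\text{transitions }s\to s'\}+L\big).\end{aligned}\tag{13}$$

Put $D=\lceil2C_1Wm\rceil\le CW/\alpha$. We obtain two facts.

- A window with $D$ passages contains at least $m$ visits to each live state of layers $h$ and $h+1$.
- Among any $m$ consecutive on-policy visits to $s'$, at least $m/(2C_1W)$ come from $s$.

**Lemma 12 (Every live state receives the signal).** *If $j\ge0$ and $j+D\le n_{h+1}(T)$, then every live state $s$ of layer $h$ satisfies*

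$$I_s(t_{j+D})\ge\frac{w_h\phi_j}{CW}.$$

*Proof.* Let $h<H$. Consider an output $Y$ of a live state $s'$ of layer $h+1$ in one of the episodes $0,\dots,t_j$. The next $m$ visits to $s'$ occur by episode $t_{j+D}$, and at least $m/(2C_1W)$ of them come from $s$. At each of these, the input of $s$ is at least $\gamma cV(s')$ by (6). The output $Y$ contributes $\alpha Y/4$ to the lower bound (8) on that value. Summing over all such outputs gives

$$I_s(t_{j+D})\ge\frac{\gamma c\,\alpha m}{8C_1W}\,w_{h+1}\phi_j .$$

This suffices because $\alpha m\ge1$ and $\gamma w_{h+1}\ge w_h$.

For $h=H$, we have $\phi_j=j+1$. By (13), at least $(j+D)/(C_1W)-L\ge(j+1)/(C_1W)$ of the first $j+D$ passages come from $s$. Each supplies input $\gamma\ge w_H$. □

For an integer $k\ge2$, to be chosen in the next proof, define

$$b=\frac{\beta\omega}W,\qquad M=\frac{kW}\alpha,\qquad N(x)=M\int_0^x\big(4G_b(y)\big)^k\,dy .$$

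The function $N$ is convex and strictly increasing, and it does not depend on $h$. Since $b\le1$, we have $G_b(y)\ge y/2$ on $[0,1]$. Therefore

$$N'(x)\ge M\quad\text{and}\quad N(x)\ge M(x-\tfrac12)\qquad\text{for }x\ge\tfrac12.\tag{14}$$

**Lemma 13 (Shortfall pays for mistakes).** *There is $k=k(\tau,A,K)$ for which the following holds. Let $t\le T$, and suppose that $n_{h+1}(u)\le N(F_{h+1}(u))$ for all $u\le t$. If $n_{h+1}(t)<2D$, then $n_h(t)\le M/2$. Otherwise every decision state $s$ of layer $h$ satisfies*

$$E_s(t)\le N'(F_{h+1}(t))\,\frac{\ell cB_s(t)}{w_h}\qquad\text{and}\qquad E_s(t)\le\frac C\alpha\Big(\frac{4L}b\Big)^{k+1}.\tag{15}$$

*Proof.* Write $n=n_{h+1}(t)$. If $n<2D$, then (9) and $r_h\le Cr_{h+1}$ give $n_h(t)\le C(D+L)\le CW/\alpha$. This is at most $M/2$ when $k\ge2C$.

Now let $n\ge2D$. Put $j_*=n-2D$ and $\phi=\phi_{j_*}$. Put also $b_h=\beta w_h/W\in[b,1]$ and $G=G_{b_h}$.

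*Step 1: the shortfall is large.* There are at least $m$ visits to $s$ in the episodes $t_{j_*+D}+1,\dots,t$. Lemmas 11 and 12, together with $\log(1+x/C)\ge\log(1+x)/C$, give

$$B_s(t)\ge\frac{\log(1+b_h\phi)}{C\beta}=\frac{w_h\,G(\phi)}{CW}.\tag{16}$$

*Step 2: the mistakes are few.* The conditional probability of a mistake at $s$ in episode $u$ is at most $(C/W)\,r_{h+1}\,q^u(s)$. By (9),

$$E_s(t)\le\frac CW\sum_{j=1}^nq^{t_j}(s)+CL .$$

For $1\le i\le j_*$, Lemmas 10 and 12 bound the term with $j=i+D+1$ by $C/(1+b_h\phi_i)=CG'(\phi_i)$. Each of the other $2D$ terms is at most one.

The hypothesis gives $i\le N(\phi_i)$. Since $G'$ is decreasing and $j_*\le N(\phi)$,

$$\sum_{i=1}^{j_*}G'(\phi_i)\le\int_0^{j_*}G'\big(N^{-1}(v)\big)\,dv\le\int_0^\phi G'(x)N'(x)\,dx .$$

The ratio $G_b'/G'=(1+b_hx)/(1+bx)$ is nondecreasing, and $G_b(0)=G(0)=0$. Hence $G_b/G$ is nondecreasing. It follows that $N'(x)\le N'(\phi)\,(G(x)/G(\phi))^k$ for $x\le\phi$, so the last integral is at most $N'(\phi)G(\phi)/(k+1)$. Thus

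$$E_s(t)\le\frac C\alpha+\frac{C\,N'(\phi)G(\phi)}{kW}\le\frac{C\,N'(\phi)G(\phi)}{kW}.\tag{17}$$

The second inequality enlarges $C$. It uses $1/\alpha=M/(kW)$, $N'(\phi)\ge M$ and $G(\phi)\ge1/2$.

*Step 3: choosing $k$.* Equations (16) and (17) give

$$E_s(t)\le\frac Ck\,N'(\phi)\,\frac{B_s(t)}{w_h},$$

where $C$ does not depend on $k$. Choose $k\ge2C/c$. Since $\ell\ge1/2$ and $\phi\le F_{h+1}(t)$, the first bound in (15) follows.

Outputs are at most one, so $b\phi\le b_h\phi\le w_{h+1}\phi\le T+1$. Hence $G_b(\phi)$ and $G(\phi)$ are both at most $L/b$. Substituting into (17) gives the second bound. □

### A.4 Locks: Proof of Theorem 3

We show by backward induction on $h$ that

$$n_h(t)\le N(F_h(t))\qquad\text{for all }t\le T.\tag{18}$$

For $h=H+1$, this follows from $n_{H+1}=F_{H+1}-1$ and (14). Assume it for $h+1$. If $n_{h+1}(t)<2D$, then Lemma 13 gives $n_h(t)\le M/2\le N(1)\le N(F_h(t))$. Otherwise (12), (15), Lemma 2 and convexity give

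$$n_h\le N(F_{h+1})+N'(F_{h+1})\,(F_h-F_{h+1})\le N(F_h).$$

This proves (18), so Lemma 13 applies to every layer.

Each failure contains exactly one mistake. By Lemma 13, the number of mistakes in one layer is at most

$$\max\Big\{\frac{kW}{2\alpha},\ \frac{CKW}\alpha\Big(\frac{4LW}{\beta\omega}\Big)^{k+1}\Big\}\le(\beta\omega)^{-2k-4}.$$

Here we used $\alpha\ge\beta$ and $C_*WL\le1/\beta$, with $C_*$ large. Taking $C_*\ge2k+5$ proves the first claim.

The second claim is trivial unless $T\ge H(\beta\omega)^{-C_*}$. In that case at least $T/2$ episodes succeed, and $D\le\beta^{-2}\le T/4$. Fix $h$ and let $j=n_{h+1}(T)-D$. Every success is a passage, so at least $T/4$ successes occur by episode $t_j$. Lemma 2 gives $\phi_j\ge F_{H+1}(t_j)\ge T/4$. By Lemmas 12 and 10, the final mistake probability at every decision state is at most $CW/(\beta\omega T)$. Summing over layers gives

$$1-J(\pi_{T+1})\le\frac{CHW}{\beta\omega T}\le\frac{H(\beta\omega)^{-C_*}}T.\qquad\square$$

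### A.5 Trees: Proof of Theorem 4

A node becomes *marked* in the first successful episode that passes through it. Until then, its value, logits and outputs are zero, as are those of its descendants. If it lies in layer $h$, its output in the marking episode is therefore $w_h$. For a marked node $s$, let $n(s)$ count its later visits. Let $F(s)\ge1$ be the sum of all its outputs divided by $w_h$.

When an internal node $s$ is marked, exactly one child $s'$ is marked with it. The *first phase* of $s$ consists of the later episodes that precede the marking of the other child $s''$. During this phase, choosing $s''$ gives input zero. Call this a mistake, and let $E_s$ count these mistakes.

During the first phase, the pair $(s,s')$ satisfies everything used in A.2 and A.3, with $W=K=1$. The sets $\{s\}$ and $\{s'\}$ replace the live states of layers $h$ and $h+1$, and the marking episode replaces episode 0.

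To obtain the concentration event, fix $u<T$ and $h\le H$, and condition on episodes $0,\dots,u$. Apply Lemma 9 to the pair $(s_h^u,s_{h+1}^u)$ over the later episodes. We need four $[0,1]$-valued sequences: visits to $s$, visits to $s'$, choices of the other action, and visits to $s'$ weighted by $q$. We also need one sequence ξ. All five remain well defined after the phase ends. There are at most $9HT^2$ inequalities, so all hold with probability at least $1-\zeta$.

We claim that $n(s)\le N(F(s))$ at all times, for every marked node. At a marked leaf, $n=F-1$ and (14) applies. Assume the claim for the marked children of $s$. During the first phase, Lemma 13 gives the claim for $s$ exactly as in A.4. It also gives

$$E_s\le\max\Big\{\frac M2,\ N'(F(s'))\,\frac{\ell cB_s}{w_h}\Big\}.\tag{19}$$

This inequality persists after the phase, because its left side is then constant and its right side is nondecreasing.

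Once $s''$ is marked, counting visits and summing (4) give

$$n(s)=n(s')+n(s'')+E_s+1,\qquad F(s)\ge F(s')+F(s'')+\frac{\ell cB_s}{w_h}.$$

For $x,y\ge1$, convexity gives

$$N(x+y)-N(x)-N(y)\ge N(2)-2N(1)=\int_0^1\big(N'(1+v)-N'(v)\big)\,dv\ge M .$$

The last step holds because $G_b'\ge1/3$ on $[0,2]$, so that $4G_b(1+v)\ge4G_b(v)+1$. Using convexity again, followed by (19) and $M\ge2$,

$$N(F(s))\ge N(F(s'))+N(F(s''))+M+N'(F(s'))\frac{\ell cB_s}{w_h}\ge n(s).$$

This proves the claim.

Lemma 13 now bounds every $E_s$ by $(\beta\omega)^{-C_*}$, as in A.4. A failed episode starts at the marked root and ends at an unmarked leaf. It therefore makes a mistake at its last marked node, which is in its first phase. Summing over marked internal nodes proves the theorem. □

### A.6 Lower Bounds: Proofs of Proposition 7 and Corollary 8

*Proposition 7(a).* Let $h_0=\lfloor H/2\rfloor$. After episode 0, all values in layers $1,\dots,h_0$ are at most $\sqrt\omega$. An episode that is not live in layer $h_0+1$ has $Y_{h_0+1}=0$. It therefore preserves this bound, and its residuals in those layers have magnitude at most $\sqrt\omega$.

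Until some on-policy episode is live in layer $h_0+1$, the logit differences in layers $1,\dots,h_0$ are thus at most $2\beta(1+T\sqrt\omega)\le4$. Each safe action there has probability at most $(1+e^{-4})^{-1}\le e^{-1/110}$. A union bound over episodes finishes the proof.

*Proposition 7(b).* Consider an episode before the second success. Given that it is live in layer $h\le H$, it is at the undemonstrated state with probability 1/2. There it makes a mistake with probability 1/2. It therefore succeeds with probability at most $(3/4)^H$. Take a union bound.

*Proposition 7(c).* Draw the safe actions independently and uniformly, and give each layer a single non-live state. Let $Z$ be the number of undemonstrated live states visited in episodes $1,\dots,H$, and let $E$ be the number of failures in those episodes. The first visit to such a state is a mistake with probability 1/2, so $\mathbb EZ\le2\,\mathbb EE$.

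Draw the lane coins of these episodes in advance. By Hoeffding's inequality, with probability at least $1-He^{-H/8}$, each episode has at least $H/4$ coins that select an undemonstrated state. On this event, either all $H$ episodes fail or $Z\ge H/4$. Hence

$$3\,\mathbb EE\ge\mathbb E[E+Z]\ge\frac H4\big(1-He^{-H/8}\big).$$

Some fixed choice of safe actions attains at least this average. □

*Corollary 8.* Assume condition 2. Then $\omega\ge H^{-O(1)}$, and $\lambda\tau\ge1/2$ for large $H$. Take α = β = $1/H$, ζ = 1/2 and $T=\lceil2H(\beta\omega)^{-C_*}\rceil$. Then $T$ is polynomial and $L=O(\log H)$, so (5) holds for large $H$. Theorem 3 gives condition 1.

Conversely, if τ = 1/2, the estimator is linear and Theorem 6 rules out condition 1. If $(1-\gamma\lambda\tau)H/\log H$ is unbounded, then $\omega^{-1/2}\ge e^{(1-\gamma\lambda\tau)H/2}$ exceeds every polynomial along a subsequence. Proposition 7(a) then rules out condition 1. □
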